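# How Many Paths Does a Brown–Resnick Process Need? Exact Reweighting and the Colouring of Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a weight can remove the error made by truncating a Brown–Resnick process after a fixed number of Gaussian paths, on a whole cube in $\mathbb R^d$. For the variograms $|h|^\alpha/2$ with $0<\alpha<2$, and for Matérn variograms of smoothness $\nu>2$, some fixed number suffices if and only if $d\le2$. The least such number is two for the original process of Brown and Resnick, and four for these Matérn variograms in the plane, whatever the size of the cube. We prove that the weights exist but do not compute them.

## Preface

Brown–Resnick processes [BR77, KSH09] model spatial extremes such as heavy rainfall [BHZ08]. Each is a maximum of infinitely many Gaussian paths. Oesting [Oes09] (see also [OKS12]) gives five approximations by finitely many paths and bounds their errors in the Brownian case. Later work reduces the error [OS18] or removes it by drawing a random, unbounded number of paths [DM15, DEO16, OSZ18, LBDM19].

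How far can an approximation with a *fixed* number of paths be improved? Let $Z^{(k)}$ be the maximum of the first $k$ paths of the process $Z$ on $K=[-b,b]^d$. For Monte Carlo purposes, the best possible improvement is a weight $w$ such that
$$\mathbb E F(Z)=\mathbb E\big[w(Z^{(k)})F(Z^{(k)})\big]\quad\text{for all bounded measurable }F:C(K)\to\mathbb R. \tag{$*$}$$
Let $\kappa$ be the least $k$ for which such a weight exists. We prove the following for every $b>0$.

| Variogram | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\lvert h\rvert^\alpha/2$, $0<\alpha<2$ | $\kappa\le\lceil2/\alpha\rceil$; $\kappa=2$ if $\alpha=1$ | $\kappa\le\lceil4/\alpha\rceil+4$; $\kappa\ge4$ if $\alpha\ge1$ | $\kappa=\infty$ |
| Matérn, $\nu>2$ | $\kappa=2$ | $\kappa=4$ | $\kappa=\infty$ |
| $(\lvert h_1\rvert+\lvert h_2\rvert)/2$, used in [BHZ08] | | $\kappa=\infty$ | |

In the case covered by the error estimates of [Oes09], two weighted paths therefore leave no error on any interval. In three dimensions no fixed number does. The reason is combinatorial. One Gaussian path can take over the work of several others if the regions where they attain the maximum do not touch, so the problem is to colour these regions.

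The regions were studied by Dombry and Kabluchko [DK18], and changes of measure for a single spectral path are used in [OSZ18, OSS19]. The closest results on the fine structure of maxima are those of Robert [Rob20] and Chenavier and Robert [CR25], who find a local time term in sums of squared increments. The bound $\kappa\ge2$ in the Brownian case rests on their observation. I know of no earlier treatment of $(*)$.

Chapter 1 provides the tools. Chapter 2 relates $(*)$ to colourings and studies the geometry of the regions. Chapter 3 proves the bounds, and Chapter 4 draws the consequences for simulation.

## Notation

| | |
|---|---|
| $\ll$, $\sim$ | absolute continuity, equivalence of measures |
| $\mathsf H^p$ | $L^2$-Sobolev space of order $p$ on $\mathbb R^d$ |
| $x^+$, $x^-$ | positive and negative part |
| $c,c'$ | positive constants that may change from line to line |
| continuum | nonempty compact connected set |
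| rational ball | intersection of $K$ with an open ball of rational centre and radius |

Interiors and boundaries are relative to $K$, or to the box under discussion.

# 1 Introduction

## 1.1 Random fields

Let $W$ be a continuous centred Gaussian field with stationary increments, $W(0)=0$ and variogram $\gamma(h)=\frac12\mathbb EW(h)^2=\int(1-\cos\langle h,\omega\rangle)s(\omega)\,d\omega$. Except in Proposition 3.5, we assume one of two models.

* **(P)** $\gamma(h)=|h|^\alpha/2$ with $0<\alpha<2$. Put $H=\alpha/2$ and $p=H+d/2$, so that $s(\omega)=c|\omega|^{-2p}$.
* **(M)** $s(\omega)=c(c'+|\omega|^2)^{-p}$ with $p=\nu+d/2$ and $\nu>2$. The paths are then $C^2$.

Let $o=(-2b,\dots,-2b)$, let $\xi$ be an independent standard normal variable, and put
$$G(t)=\xi+W(t)-W(o),\qquad t\in K.$$
We write $P_k$ for the law on $C(K)$ of the maximum of $k$ independent copies of $G$.

**Lemma 1.1.** *On a compact set $S\subset K$, the Cameron–Martin space of $G$ is $\mathsf H^p|_S$, and $h|_S$ has norm at most $c\|h\|_{\mathsf H^p}$. In particular, smooth shifts preserve the null sets of $P_1$.*

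*Proof.* The space consists of the real functions
$$\text{const}+\int\big(e^{i\langle t,\omega\rangle}-e^{i\langle o,\omega\rangle}\big)u(\omega)\sqrt{s(\omega)}\,d\omega,\qquad u\in L^2.$$
The frequencies $|\omega|\le1$ contribute a smooth function. The others contribute a constant plus an element of $\mathsf H^p$. Conversely, $s\ge c(1+|\omega|)^{-2p}$, so every $h\in\mathsf H^p$ is obtained with $u$ proportional to $\hat h/\sqrt s$. This also gives the norm bound. ∎

**Lemma 1.2.** *If $S_1,\dots,S_r\subset K$ are disjoint compact sets, the joint law of the restrictions $G|_{S_l}$ is equivalent to the product of their laws.*

*Proof.* By the Feldman–Hájek theorem [Bog98], two centred Gaussian measures are equivalent if they have the same Cameron–Martin space $\mathcal H$ and their covariances differ by an element of $\mathcal H\otimes\mathcal H$. Lemma 1.1 and smooth cutoffs give the first condition.

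The difference of the covariances vanishes on $S_l\times S_l$. On $S_l\times S_{l'}$, $l\ne l'$, it equals $1+\gamma(t-o)+\gamma(t'-o)-\gamma(t-t')$. Since $\gamma$ is smooth away from $0$, the difference is the restriction of a function in $C_c^\infty(\mathbb R^{2d})\subset\mathsf H^p\otimes\mathsf H^p$. ∎

## 1.2 Poisson point processes

Let $X_1>X_2>\dots$ be the points of a Poisson process with intensity $e^{-x}dx$, and let $W_i$ be independent copies of $W$, independent of these points. The functions $X_i+W_i-\gamma$ are the atoms of a Poisson process on $C(K)$, whose intensity we call $\mu$. Put
$$Z=\max_{i\ge1}(X_i+W_i-\gamma),\qquad Z^{(k)}=\max_{i\le k}(X_i+W_i-\gamma).$$
The other representations on $\mathbb R^d$ in [Oes09] enumerate a Poisson process with the same intensity in different ways.

**Lemma 1.3.**

1. *The law of $Z^{(k)}$ is equivalent to $P_k$, and $P_j\ll P_k$ for $j\le k$.*
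2. *The law of $Z$ is equivalent to $\sum_n2^{-n}P_n$.*
3. *If $P_k(\mathcal N)=0$, then almost surely no maximum of at most $k$ atoms lies in $\mathcal N$.*

*Proof.* The function $\gamma(t)=1+\gamma(o)+\gamma(t-o)-\operatorname{Cov}(G(0),G(t))$ is in the Cameron–Martin space. As $e^{-x}dx$ is equivalent to Lebesgue measure, $\mu\sim P_1$.

The vector $(X_1,\dots,X_k)$ has a positive density on the cone of decreasing vectors, and the maximum is symmetric. This gives the equivalence in 1. Given $j$ copies of $G$, further copies lie below their maximum with positive probability, so $P_j\ll P_k$. Part 3 follows because the $j$-th factorial moment measure is $\mu^{\otimes j}$.

For every $x$ we have $\mu\{\sup f>x\}=e^{-x}\mathbb Ee^{\sup(W-\gamma)}<\infty$. Hence $Z=Z^{(n)}$ for some random $n$, which gives one half of 2. Conversely, let $P_n(\mathcal N)>0$. By the Mecke formula, the expected number of $n$-tuples of distinct atoms whose maximum equals $Z$ and lies in $\mathcal N$ is
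$$\int\mathbf 1_{\mathcal N}(\max_i f_i)\exp\big(-\mu\{g:g\not\le\max_i f_i\}\big)\,\mu^{\otimes n}(df)>0.\qquad∎$$

# 2 Brown–Resnick Processes and Their Cells

Lemma 1.3 and the Radon–Nikodym theorem give the following reformulation.

**Theorem and Definition 2.1.** *A weight satisfying $(*)$ exists if and only if $P_n\ll P_k$ for all $n$. The least such $k$, or $\infty$ if there is none, is the* path number $\kappa$. *Every $k\ge\kappa$ admits a weight.*

From now on $f_1,\dots,f_n$ are independent copies of $G$, $n\ge2$, and $z=\max_if_i$. An index $i$ is a *leader* at $t$ if $f_i(t)=z(t)$. The *cell* $C_i$ is the closed set where $i$ is a leader, and $U_i$ is the open set where it is the only one. A *tie* is a point with several leaders.

## 2.1 Colourings

A *$k$-colouring* partitions each cell into finitely many closed *pieces* and gives each piece one of $k$ colours, so that intersecting pieces of different cells have different colours.

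**Theorem 2.2.** *If the cells almost surely have a $k$-colouring, then $P_n\ll P_k$.*

*Proof.* A *scheme* is an array of sets $N_{iq}$, $i\le n$, $q\le k$, each a finite union of closed rational cubes intersected with $K$. We require that their interiors cover $K$ and that distinct entries in the same row or column are disjoint. There are countably many schemes. Slightly enlarging the part of $C_i$ with colour $q$ shows that almost surely some scheme satisfies
$$C_i\subset\bigcup_q\operatorname{int}N_{iq}\quad\text{for all }i.\tag{2.1}$$
Let $P_n(\mathcal N)>0$. Fix a scheme such that (2.1) and $z\in\mathcal N$ hold together with positive probability.

For an array of functions $u_{iq}\in C(N_{iq})$, put $\Psi(u)(t)=\max\{u_{iq}(t):t\in N_{iq}\}$. Let $\mathcal O$ be the open set of arrays with the following property: whenever $t\in\partial N_{iq}$, there is $(j,r)$ with $t\in\operatorname{int}N_{jr}$ and $u_{jr}(t)>u_{iq}(t)$. Then $\Psi$ maps $\mathcal O$ continuously into $C(K)$. Under (2.1), the array $(f_i|_{N_{iq}})$ lies in $\mathcal O$ and has image $z$.

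Let $g_1,\dots,g_k$ be independent copies of $G$. Lemma 1.2, applied once to the rows and once to the columns, shows that $(f_i|_{N_{iq}})$ and $(g_q|_{N_{iq}})$ have equivalent laws. With positive probability, the second array therefore lies in $\mathcal O$ and has an image $z'\in\mathcal N$.

On this event, $g_q\le z'$ on $N_q=\bigcup_iN_{iq}$, strictly on its boundary. So $g_q\le z'$ on a neighbourhood of $N_q$. Choose a smooth $h_q\ge0$ that vanishes exactly on $N_q$. For all large integers $M$ we have $\max_q(g_q-Mh_q)=z'$. Hence, for some fixed $M$, this maximum lies in $\mathcal N$ with positive probability. Lemma 1.1 gives $P_k(\mathcal N)>0$. ∎

## 2.2 General position

**Lemma 2.3.** *Fix smooth functions $\chi_1,\dots,\chi_n:K\to[0,1]$ and a family $\mathcal G$ of compact sets. Put*
$$C_\chi=\{t:\chi_i(t)=1\text{ for some leader }i\text{ at }t\},\qquad U_\chi=\{t:\chi_i(t)>0\text{ for every leader }i\text{ at }t\}.$$
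*Almost surely, if $C_\chi$ contains a member of $\mathcal G$, then so does the open set $U_\chi$. In particular, this holds for the pair $C_i,U_i$.*

*Proof.* The set $\mathcal U$ of tuples $f$ for which $U_\chi(f)$ contains a member of $\mathcal G$ is open. For $s>0$ we have $C_\chi(f)\subset U_\chi(f+s\chi)$. So the exceptional tuples lie in the Borel set
$$\{f\notin\mathcal U:\ f+s\chi\in\mathcal U\text{ for all }s>0\}.$$
This set meets each line in direction $\chi$ at most once. It is null by Fubini's theorem and Lemma 1.1. For the last claim, take $\chi_i=1$ and all other $\chi_j=0$. ∎

Taking singletons for $\mathcal G$ shows that almost surely every rational ball that meets $C_i$ also meets $U_i$.

**Lemma 2.4.** *In model (P), almost surely every point has at most $\lceil2d/\alpha\rceil$ leaders, every point of a given line has at most $\lceil2/\alpha\rceil$, and a given point has one.*

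*Proof.* Fractional Brownian motion from $\mathbb R^d$ to $\mathbb R^m$ has a Lebesgue null range almost surely if $mH\ge d$. For $mH>d$ this follows from Hölder continuity. For $mH=d$ it follows from the polarity of points [Tal98; DMX17, Theorem 2.6].

If $m+1$ paths coincide at a point, then $m$ orthonormal contrasts of them vanish there. These contrasts are independent copies of $G$. Their additive constants have a joint density, so a common zero has probability zero when $mH\ge d$. The same argument applies on a line. The last claim is clear. ∎

## 2.3 Separating sheets

In model (P) the cells are fractal, and we must rule out that many thin layers accumulate between two of them. The method is a count of pivotal places, in the spirit of Russo's formula and of [AKN87] in percolation.

Assume (P) and $d\ge2$. Let $D=[a_0,a_1]\times D'\subset K$ be a box. A *sheet* is a continuum $\Gamma\subset D$ that separates the two ends of $\mathbb R\times D'$. Put $\tau_\Gamma(y)=\max\{x:(x,y)\in\Gamma\}$. The *value* $v(\Gamma)$ is the average of $\tau_\Gamma$ over $D'$.

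Disjoint sheets are ordered. Indeed, if $\tau_\Gamma(y)<\tau_{\Gamma'}(y)$ for one $y$, then $\Gamma'$ lies in the right unbounded component of the complement of $\Gamma$. This relation cannot also hold with the roles reversed, because the sheet met first by a line coming from the left is joined to the left end without meeting the other. Hence $\tau_\Gamma<\tau_{\Gamma'}$ everywhere. It also follows that all sheets inside a continuum disjoint from $\Gamma$ lie on the same side of $\Gamma$.

Fix $\theta\in(1/(1+H),1)$ and $\beta\in(\theta H,H)$, so that $\beta+\theta>1$. Call $\varphi$ *$\Lambda$-tame* if on $D$ it is the sum of an affine function and a function with $\beta$-Hölder constant at most $\Lambda$.

**Lemma 2.5.** *For each $\Lambda$ there are Borel sets $\mathcal B_r\subset C(K)$ with*
$$\lim_{r\to0}\ \sup_{u\in C(K)}\mathbb P(G+u\in\mathcal B_r)=0$$
*and the following property. If $\varphi$ is $\Lambda$-tame and two different components of $D\cap\{\varphi\ge0\}$ contain sheets whose values differ by at most $r$, then $\varphi\in\mathcal B_r$.*

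*Proof.* We may take $r$ small. For $s\in(a_0,a_1)$, let $\mathcal G_s$ consist of the continua in $D$ that contain both a sheet of value less than $s$ and a sheet of value greater than $s$. Put
$$B_s(\varphi)=\sup_{\Gamma\in\mathcal G_s}\min_\Gamma\varphi .$$
This functional is increasing and 1-Lipschitz in $\varphi$, commutes with adding constants, and is lower semicontinuous in $s$.

*Step 1: a gap.* Let $\varphi$ be as in the statement. Split $D\cap\{\varphi\ge0\}$ into closed sets $F_1,F_2$ at distance $\delta>0$, each containing one of the two sheets. Let $V_l$ be the closure of the set of values of sheets in $F_l$. By the ordering, $\operatorname{dist}(V_1,V_2)\ge\delta$. So there is an open interval $I$ of length at most $r$ that misses $V_1\cup V_2$ and has one endpoint in each set.

Let $s\in I$. If $F_1$ contained a member of $\mathcal G_s$, each sheet in $F_2$ would lie on the same side of both its sheets. The value of such a sheet would then be at distance at least $\delta$ from $I$, although an endpoint of $I$ lies in $V_2$. The same applies to $F_2$. Hence $B_s(\varphi)\le0$.

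*Step 2: many ways to close the gap.* Choose a dyadic $\rho$ with $\rho/2<|I|\le\rho$. Put $R=\rho^\theta$ and $\varepsilon=\Lambda(4\rho)^\beta$. Fix a smooth $h$ with $\mathbf 1_{[-1,1]^d}\le h\le\mathbf 1_{[-2,2]^d}$. Let $h_j=h((\cdot-x_j)/R)$, where $x_j$ runs through the $O(R^{-d})$ points of $R\mathbb Z^d$ within sup-distance $R$ of $D$.

There are sheets $\Gamma_-,\Gamma_+$, one in each $F_l$, whose values lie on opposite sides of $I$ and differ by at most $2\rho$. On at least half of $D'$ we have $0<\tau_{\Gamma_+}(y)-\tau_{\Gamma_-}(y)\le4\rho$. Tameness gives $\varphi\ge-\varepsilon$ on each of the corresponding segments, and some $h_j$ equals $1$ on the whole segment. The union of the segment with $\Gamma_-$ and $\Gamma_+$ then shows that $B_s(\varphi+\varepsilon h_j)\ge0$.

One index $j$ serves a set of $y$ of measure $O(R^{d-1})$. Therefore
$$\sum_j\int_{a_0}^{a_1}\mathbf 1\{B_s(\varphi)\le0\le B_s(\varphi+\varepsilon h_j)\}\,ds\ \ge\ c\rho R^{1-d}.\tag{2.2}$$
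Define $\mathcal B_r$ as the set of all $\varphi$ satisfying (2.2) for some dyadic $\rho<2r$.

*Step 3: the expectation.* Now let $\varphi=G+u$. Since $\xi$ has density at most one, the event in the indicator has probability at most
$$\mathbb E\big[B_s(\varphi+\varepsilon h_j)-B_s(\varphi)\big]=\int_0^\varepsilon\mathbb E\,\partial_j(\varphi+th_j)\,dt.$$
Here $\partial_j\in[0,1]$ is the upper right derivative of $B_s$ in direction $h_j$.

By Rademacher's theorem, Fubini's theorem and Lemma 1.1, the map $(t_j)\mapsto B_s(\varphi+\sum t_jh_j)$ is almost surely differentiable at $0$. Hence $\sum_j\partial_j(\varphi)\le\|\sum_jh_j\|_\infty\le c'$.

The Cameron–Martin norm of $\varepsilon h_j$ is $O(\varepsilon R^{-H})=O(1)$. The Cameron–Martin formula and Hölder's inequality thus give, for $0<\eta<1$ and $t\le\varepsilon$,
$$\mathbb E\,\partial_j(\varphi+th_j)\le c_\eta\big(\mathbb E\,\partial_j(\varphi)\big)^{1-\eta}.$$
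Summing over $j$, the left side of (2.2) has expectation $O(\varepsilon R^{-d\eta})$. By Markov's inequality, (2.2) has probability $O(\rho^{\beta-1+\theta(d-1)-\theta d\eta})$, uniformly in $u$. The exponent is positive for small $\eta$, and we sum over dyadic $\rho<2r$. ∎

**Corollary 2.6.** *In model (P) with $d=2$, almost surely each cell has, for every $\delta>0$, only finitely many components of diameter at least $\delta$.*

*Proof.* Otherwise infinitely many components of some $C_i$ cross the same strip $D=[-b,b]\times D'$, after possibly exchanging the axes, where $D'$ is a rational interval. Each contains a continuum in $D$ joining the two sides $[-b,b]\times\partial D'$, and this continuum is a sheet. Among these sheets there are pairs with arbitrarily close values.

The function $\varphi=f_i-\max_{j\ne i}f_j$ is $\Lambda$-tame for some integer $\Lambda$. Lemma 2.5, applied conditionally on the $f_j$ with $j\ne i$, shows that the event is null. ∎

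## 2.4 Recovering the ties from the maximum

**Proposition 2.7.** *Assume (M), or assume (P) with $d\ge2$ and $\alpha+d\ge3$. For each rational ball $O$ there is a Borel property of $z\in C(K)$, called* regularity on $O$ *and not depending on $n$, such that almost surely*
$$\operatorname{Reg}(z):=\bigcup\{O:z\text{ is regular on }O\}=\bigcup_iU_i .$$

*Proof.* A rational ball that lies in no single $U_i$ contains a tie. By Lemma 2.3 it then meets two different sets $U_i$. It thus suffices to find a property that $G$ has almost surely and that $z$ almost surely lacks when $O$ meets two of the $U_i$.

In model (M), take continuous differentiability. On a segment with rational endpoints, Sard's theorem and the additive constants show that almost surely no three paths coincide and each $f_i-f_j$ has only simple zeros. So $z$ has a kink on every such segment joining two different sets $U_i$.

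In model (P) we look for kinks at exceptional places, similar to the fast points of Orey and Taylor [OT74]. Let $Q=[-1,1]^d$. For small dyadic $\rho$ put
$$\ell=\sqrt{\log(1/\rho)},\qquad a=\rho^H\ell,\qquad R=\rho\sqrt\ell .$$

*Step 1: the test.* Since $p\ge3/2$, the function $t\mapsto t_1^+$ is not in $\mathsf H^p|_Q$. So it is not in the Cameron–Martin space of $W|_Q$. For any $M$ there is therefore a finitely supported signed measure $\psi$ on $Q$ with $\operatorname{Var}\psi(W)=1$ and $\psi(t_1^+)\ge M$. Adding a multiple of $\delta_0$ makes its total mass zero. We fix $M$ in Step 3.

Call $z$ regular on $O$ if, for all sufficiently small dyadic $\rho$,
$$\psi\big(z(x+\rho\,\cdot)\big)\le a\sqrt{4d+2}\quad\text{for all }x\in\rho^2\mathbb Z^d\text{ with }x+\rho Q\subset O.\tag{2.3}$$
For $G$, each of these $O(\rho^{-2d})$ inequalities fails with probability at most $\rho^{2d+1}$. By the Borel–Cantelli lemma, $G$ is regular.

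*Step 2: a decomposition.* Let $\zeta$ be smooth, radial and supported in the unit ball, with $\zeta(0)=1$, $\hat\zeta\ge0$ and $\hat\zeta(0)>0$. By scaling,
$$\gamma(h)=c\int_0^\infty(1-\zeta(h/r))\,r^{\alpha-1}dr.$$
Splitting the integral at $R$ lets us write $f_i=L_i+Y_i$ on $K$ with independent summands. Here $L_i$ is smooth, and $Y_i$ is stationary with covariance $c\int_0^R\zeta(h/r)r^{\alpha-1}dr$, which vanishes for $|h|\ge R$.

The rescaled fields $R^{-H}Y_i(R\,\cdot)$ and $R^{1-H}(\nabla L_i)(R\,\cdot)$ are continuous stationary Gaussian fields whose laws do not depend on $R$. Their suprema over a cube of side $O(1/R)$ are $O(\ell)$ in probability. Hence, in probability,
$$\sup_K|Y_i|\to0,\qquad\rho\sup_K|\nabla L_i|=o(a),\qquad\sup_{\rho Q}|Y_i|=o(a).\tag{2.4}$$

Fix $h\in C_c^\infty$ with $h(t)=t_1$ on $Q$. The spectral density of $Y_i$ is
$$c\int_0^R\hat\zeta(r\omega)r^{\alpha+d-1}dr\ \ge\ c'(\rho^{-1}+|\omega|)^{-2p}.$$
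So there is $\eta>0$, independent of $\rho$ and $\psi$, such that $\eta a\,h(\cdot/\rho)$ has Cameron–Martin norm at most $\ell$ for $Y_i$.

For a symmetric set $A$, the Cameron–Martin formula gives $\mathbb P(Y_i\in g+A)\ge e^{-\|g\|^2/2}\mathbb P(Y_i\in A)$. Fix $\delta>0$. For small $\rho$, any index $i$ and any $x$, the event
$$|Y_i(x+\rho t)-\eta at_1|\le\delta a,\quad|Y_j(x+\rho t)|\le\delta a\qquad(t\in Q,\ j\ne i)\tag{2.5}$$
thus has probability at least $\frac12\sqrt\rho$.

*Step 3: finding a kink.* Suppose $O$ meets two of the $U_i$. After passing to countably many events, two given indices lead by a fixed margin on two fixed closed balls of equal radius, inside $O$ and away from the faces of $K$. By (2.4), with conditional probability tending to one, these indices are also the sole leaders there among the $L_i$.

Condition on such $L_i$. Since $d\ge2$, the balls are joined by at least $c/R$ parallel segments at mutual distance at least $2R$. Each contains a tie of the $L_i$. Round the first such tie to a point $x\in\rho^2\mathbb Z^d$, and consider (2.5) with $i$ one of the tied leaders. These events are conditionally independent, and $\sqrt\rho/R\to\infty$. So one of them occurs with probability tending to one. At that point $x$, (2.4) gives
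$$\sup_{t\in Q}\big|z(x+\rho t)-\max_jL_j(x)-\eta a\,t_1^+\big|\le2\delta a ,$$
again with probability tending to one.

Choose $M$ with $\eta M>\sqrt{4d+2}+1$, and then $\delta$ with $2\delta\|\psi\|_{TV}<1$. On the event considered, (2.3) now fails at scale $\rho$ with probability tending to one. By Fatou's lemma, $z$ is almost surely not regular on $O$. ∎

# 3 Bounds for the Number of Paths

## 3.1 Approximation on the line

**Theorem 3.1.** *Let $d=1$. In model (P), $\kappa\le\lceil2/\alpha\rceil$, and $\kappa=2$ if $\alpha=1$. In model (M), $\kappa=2$.*

*Proof.* No point lies in more than $m$ cells, where $m=\lceil2/\alpha\rceil$ in (P) and $m=2$ in (M). By compactness, the same holds for the closed $\delta$-neighbourhoods of the cells if $\delta$ is small. Each neighbourhood is a finite union of disjoint intervals. Colouring all these intervals greedily, in the order of their left endpoints, uses at most $m$ colours. Theorem 2.2 gives $\kappa\le m$.

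In (M), the maximum of two paths has a kink with positive probability, so $\kappa\ge2$.

For $\alpha=1$ we use the bias of the quadratic variation found in [Rob20]. Divide $K$ into $N$ equal intervals and put $S_N(z)=\sqrt N\big(\sum_j(\Delta_jz)^2-2b\big)$. Under $P_1$, the variables $S_{2^l}$ are centred with covariances $c\,2^{-|l-l'|/2}$. Their Cesàro means therefore tend to zero in probability, under $P_1$ and under every law $\ll P_1$.

Write $f_1\vee f_2=(A+|B|)/\sqrt2$ with independent copies $A,B$ of $G$. Let $B_j$ be the grid values of $B$, and put $V_j=(B_{j-1}B_j)^-$. Then
$$S_N(f_1\vee f_2)=\tfrac12S_N(A)+\tfrac12S_N(B)+\sqrt N\sum_j\Delta_jA\,\Delta_j|B|-2\sqrt N\sum_jV_j .$$
The first three terms are centred and bounded in $L^2$. The density of $B_{j-1}$ is uniformly bounded above, and uniformly bounded below near zero. Together with $V_j\le(\Delta_jB)^2\mathbf 1\{|B_{j-1}|\le|\Delta_jB|\}$ and the Markov property, this gives
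$$cN^{-3/2}\le\mathbb EV_j\le c'N^{-3/2},\qquad\mathbb EV_jV_l\le c'N^{-5/2}(1+|j-l|)^{-1/2}.$$
So under $P_2$ the variables $S_N$ are bounded in $L^2$ and have means at most $-c$. Their Cesàro means cannot tend to zero in probability, and $P_2\not\ll P_1$. ∎

## 3.2 Approximation in the plane

**Theorem 3.2.** *Let $d=2$. Then $\kappa\le4$ in model (M), and $\kappa\le\lceil4/\alpha\rceil+4$ in model (P).*

*Proof.* By Theorem 2.2 it suffices to colour the cells.

In (M), Sard's theorem and the additive constants give the following almost surely.

* No four paths coincide anywhere.
* Zero is a regular value of every $f_i-f_j$ and of every $(f_i-f_j,f_i-f_l)$.
* On the sides of $K$ no three paths coincide, and the differences have only simple zeros, none at a corner.

The ties thus form finitely many $C^1$ arcs and loops, meeting in threes. The components of the cells form a finite planar map in which regions with a common point share an arc. The four colour theorem of Appel and Haken (see [RSST97]) applies.

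Now assume (P) and put $m=\lceil4/\alpha\rceil$. Note that $\lceil2/\alpha\rceil\le m-1$. We use $m$ colours for the small components and four more for the large ones.

*Step 1: local colours.* For $i=1,\dots,n$ in turn, we choose a rational square grid that shares no line with the earlier grids. Its closed squares cut $C_i$ into *tiles*. We colour the tiles with $m$ colours so that intersecting tiles of different cells have different colours.

To see that this is possible, count the earlier tiles containing a point $t\in C_i$, using Lemma 2.4.

* If $t$ is on no earlier grid line, there are at most $m-1$.
* If $t$ is on exactly one, it has at most $\lceil2/\alpha\rceil-1$ other leaders, and at most one of them contributes two tiles. Again there are at most $m-1$.
* If $t$ is on two, it is a rational point and there are none.

Since tiles are closed, a neighbourhood of $t$ meets at most $m-1$ earlier tiles. By compactness, so does every tile of a sufficiently fine grid for $C_i$. Each new tile therefore has a free colour.

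Choose $\delta>0$ such that any two disjoint tiles are at distance at least $2\delta$.

*Step 2: pieces.* By Corollary 2.6, the cells have finitely many components $A_1,\dots,A_N$ of diameter at least $\delta$. A component of a compact set has arbitrarily close neighbourhoods that are both open and closed in that set. Choose such neighbourhoods $E_l$ of $A_l$ within its cell, so close that $E_l\cap E_{l'}=\emptyset$ whenever $A_l\cap A_{l'}=\emptyset$. These are the large pieces.

In the same way, the rest of each cell splits into finitely many closed pieces of diameter less than $\delta$. Give each of these small pieces the colour of a tile of its own cell that it meets. By the choice of $\delta$, intersecting small pieces have different colours.

*Step 3: the intersection graph of the large pieces is planar.* Let $A_l$ be a component of $C_i$. We first find a rational point $x_l\in A_l\cap U_i$. Take a rational $r\in(0,\delta)$. By Corollary 2.6, some finite union of rational balls covers $A_l$ and meets no other component of $C_i$ of diameter greater than $r$. By Lemma 2.3, this union contains a continuum in $U_i$ of diameter greater than $r$, which must lie in $A_l$. Since $U_i$ is open, $x_l$ exists.

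Now let $A_l\subset C_i$ intersect $A_{l'}\subset C_j$. Choose a smooth $\chi_i$ equal to $1$ on $E_l$ and $0$ on $C_i\setminus E_l$. Choose $\chi_j$ likewise for $E_{l'}$, and set the other coordinates of $\chi$ to zero. These cutoffs can be taken from a fixed countable family, so Lemma 2.3 applies.

The set $C_\chi=E_l\cup E_{l'}$ contains a continuum through $x_l$ and $x_{l'}$. Hence the open set $U_\chi$ contains a polygonal arc joining them. But $U_\chi$ consists of the points that lie in no piece other than $E_l$ and $E_{l'}$. Arcs belonging to edges without a common vertex are therefore disjoint, and no arc meets a third vertex.

The Hanani–Tutte theorem [Tut70] says that a graph is planar if it has a drawing in which any two edges without a common vertex cross an even number of times. So our graph is planar, and four new colours suffice for the large pieces. ∎

## 3.3 Lower bounds

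Under the assumptions of Proposition 2.7, let $\mathcal N_n$ be the set of $z\in C(K)$ for which $\operatorname{Reg}(z)$ has $n$ distinct components with pairwise intersecting closures. This set is Borel. Indeed, two rational points lie in the same component exactly when a finite chain of regular balls joins them, and distances between components can be computed from rational points.

**Lemma 3.3.** *Under the assumptions of Proposition 2.7, $P_k(\mathcal N_n)=0$ for $k<n$.*

*Proof.* Consider $k$ paths whose maximum lies in $\mathcal N_n$. By Proposition 2.7, two of the $n$ components are components of the same $U_i$. The union of their closures is a continuum in $C_i$ containing a rational point of each. By Lemma 2.3, these two points are almost surely joined within $U_i$, which is a contradiction. ∎

**Theorem 3.4.** *If $d\ge3$, then $\kappa=\infty$ in both models. If $d=2$, then $\kappa\ge4$ in model (M), and in model (P) for $\alpha\ge1$.*

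*Proof.* Let $n$ be arbitrary if $d\ge3$, and let $n=4$ if $d=2$. By Lemma 3.3, it suffices to show $P_n(\mathcal N_n)>0$.

*Step 1: a drift.* Draw the complete graph on $n$ vertices in $(-b,b)^d$ without crossings, so that each edge contains a segment parallel to the first axis. Around the middle of this segment of the edge $ij$, place a small box $D_{ij}$. The boxes are to be disjoint and to meet the drawing only in these segments. Let $T_i$ be the continuum formed by vertex $i$, its edges up to the boxes, and the faces at which they arrive.

There are smooth functions $u_1,\dots,u_n$ with the following properties.

* On $T_i$ we have $u_i>u_j$ for all $j\ne i$.
* On $D_{ij}$, the function $u_i=-u_j$ is affine, equal to $1$ on the face in $T_i$ and to $-1$ on the opposite face. All other $u_l$ equal $-1$ there.

Indeed, these conditions are convex and can be met near each point, so a partition of unity meets them everywhere.

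Take $f_i=G_i+\lambda u_i$ with independent copies $G_i$ of $G$. By Lemma 1.1, this does not change the null sets. With probability tending to one as $\lambda\to\infty$, we have $T_i\subset U_i$ for all $i$, and only $i$ and $j$ lead in $D_{ij}$.

Fix $D=D_{ij}$, say with its left face in $T_i$, and put $\varphi=f_i-f_j$. Let $A$ be the component of $D\cap\{\varphi>0\}$ containing the left face. Let $A'$ be the component of $D\cap\{\varphi<0\}$ containing the right face. We claim that $\overline A\cap\overline{A'}\ne\emptyset$ with probability tending to one. The components of the $U_i$ containing the $T_i$ then touch pairwise, and Proposition 2.7 completes the proof.

*Step 2: the components touch.* In (M), $\varphi$ is strictly decreasing in the first coordinate throughout $D$ with probability tending to one, and the claim follows.

In (P), fix $\varepsilon>0$ and make three choices in turn.

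1. Choose $\Lambda$ such that $\varphi$ is $\Lambda$-tame with probability at least $1-\varepsilon$. This does not involve $\lambda$, since the drift is affine on $D$.
2. Choose a small $r$ such that $\mathbb P(\varphi\in\mathcal B_r)\le\varepsilon$ for all $\lambda$, using Lemma 2.5.
3. Take $\lambda$ so large that, with probability at least $1-\varepsilon$, the event of Step 1 holds and all zeros of $\varphi$ in $D$ lie in the open central slab of width $r$.

Outside an event of probability $3\varepsilon$, every sheet in $D\cap\{\varphi\ge0\}$ then lies in the component $A^*$ of that set which contains the left face. Any other sheet would lie in the slab, so its value would be within $r$ of that of the slab's left wall.

Suppose that $\overline A\cap\overline{A'}=\emptyset$. Let $\Omega$ be the component of $D\setminus\overline{A'}$ containing $\overline A$. The sets $\overline\Omega$ and $D\setminus\Omega$ are continua covering $D$. Since a box is unicoherent, their intersection $\Gamma=\partial\Omega$ is connected. Thus $\Gamma$ is a sheet in $\partial A'\subset\{\varphi=0\}$, and so $\Gamma\subset A^*$. It is disjoint from the sheet $\overline A$ and lies to its right. Hence there is a rational $s$ with
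$$v(A^*)\ge v(\Gamma)>s>v(\overline A).$$
Apply Lemma 2.3 to the continua in $D$ that contain the left face and have value greater than $s$. The cell $C_i$ contains one, namely $A^*$. So almost surely $U_i$ contains one too. That continuum lies in $A$, which contradicts $v(\overline A)<s$. ∎

The planar upper bound depends on Lemma 1.2. It fails for the rainfall model that motivates [Oes09].

**Proposition 3.5.** *If $d=2$ and $\gamma(h)=(|h_1|+|h_2|)/2$, then $\kappa=\infty$.*

*Proof.* Here $W(t)=B_1(t_1)+B_2(t_2)$ with independent Brownian motions. The function $\gamma$ is in the Cameron–Martin space, so Lemma 1.3 and Theorem 2.1 remain valid.

Fix distinct $y_1,\dots,y_{k+1}\in[-b,b]$. For a maximum $z$ of $k$ paths, the finitely many closed cells cover each line $t_2=y_l$. Shrinking an interval $k+1$ times, we find an interval $I$ such that each $I\times\{y_l\}$ lies in a single cell. Two of these cells are the same, so some difference $z(\cdot,y_l)-z(\cdot,y_{l'})$ is constant on $I$.

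For $k+1$ paths, a smooth drift in $t_2$ shows that with positive probability path $l$ leads on the whole line $t_2=y_l$ for every $l$. The differences are then nondegenerate Brownian paths, which are constant on no interval. Hence $P_{k+1}\not\ll P_k$. ∎

# 4 Consequences for Simulation

Theorems 3.1, 3.2, 3.4 and Proposition 3.5 prove the table in the Preface. Its lower bounds apply to any way of selecting paths, not only to $Z^{(k)}$.

**Corollary 4.1.** *Let $k<\kappa$. There is $\varepsilon(k,b)>0$ with the following property. Let $\tilde Z$ be the maximum of at most $k$ atoms of the Poisson process, chosen by any measurable rule. Then the law of $\tilde Z$ has total variation distance at least $\varepsilon(k,b)$ from the Brown–Resnick law, even after an absolutely continuous change of the underlying probability measure.*

*In model (P), if $k$ is below a lower bound in the table, one can take $\varepsilon(k,b)\to1$ as $b\to\infty$.*

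*Proof.* By Lemma 1.3 there is a set $\mathcal N$ with $P_k(\mathcal N)=0<\mathbb P(Z\in\mathcal N)$, and $\tilde Z$ avoids it almost surely. This gives the first claim.

For the second, take such a set for $b=1$. For large $b$, consider the functions whose restriction to at least one integer translate of $[-1,1]^d$ in $K$, shifted back, lies in $\mathcal N$. The intensity of the Poisson process on $C(\mathbb R^d)$ is translation invariant [KSH09], so these functions form a $P_k$-null set. Since $\gamma(h)\to\infty$, the process $Z$ is mixing [KS10], and it belongs to this set with probability tending to one. ∎

**Remark 4.2.** For $k\ge\kappa$, accepting $Z^{(k)}$ with probability $\min(1,w/M)$ gives a total variation error that tends to zero as $M\to\infty$, with $k$ fixed.

In models (P) and (M), one weighted path suffices on any fixed finite grid, because its law has a positive density there. Along nested grids with dense union, the weights for $Z^{(k)}$ form a martingale, which is uniformly integrable exactly when $k\ge\kappa$. So $\kappa$ is also the least number of paths whose weights remain uniformly integrable under refinement of the grid.

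**Remark 4.3.** The proofs give no formula for $w$, no bound on its variance and no running time. In model (P) with $d\le2$, they determine $\kappa$ exactly only for $d=\alpha=1$. In particular, I do not know whether four paths suffice for the planar variogram $|h|/2$, where we have shown $4\le\kappa\le8$.
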